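\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\big\langle #1 \big\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Unsupervised Bayes-Optimal Denoising\\ for All Log-supermodular Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary images drawn from an unknown log-supermodular distribution and observed only through independent bit flips of known rate. We show that log-supermodularity alone is enough to learn to denoise them. For images with $D$ pixels and any fixed $\varepsilon>0$, a greedy algorithm uses $O(\log D)$ noisy images and time $O(D^2\log D)$, and its error per pixel is within $\varepsilon$ of the Bayes risk. It needs no clean image, parametric family, graph or submodular oracle, and the interactions may have any order and strength. The number of images is optimal up to a constant factor, while exponentially many can be necessary without log-supermodularity. The result follows from a structure theorem: in every log-supermodular distribution, almost every variable is predicted from a bounded number of the others nearly as well as from all of them, with a bound that depends only on the accuracy.
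\end{abstract}

\section{Introduction}

Log-supermodular distributions, whose negative log-densities are submodular, are the standard probabilistic models of attraction between binary variables~\cite{DK}. They include graph cuts, higher-order potentials, and the marginals of such models over any number of hidden variables. A general member of the class has exponentially many parameters and satisfies no conditional independence.

One reason to use a probabilistic model is to learn from incomplete data. Shpakova and Bach~\cite{SB} trained a log-supermodular denoiser from noisy images only. They fixed a few cut functions, replaced two log-partition functions by ``perturb-and-MAP'' bounds, and ran stochastic subgradient descent on the resulting non-convex objective. With a known noise level this did almost as well as supervised training, but it came with no guarantee.

This raises the question of when the optimal denoiser can be learned efficiently from noisy data. We prove that, to any fixed accuracy, it can be learned for \emph{every} log-supermodular prior. The paper proceeds as follows:
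\begin{itemize}
\item[--] In Section~\ref{sec:models}, we state the structure theorem and the learning theorem, and relate them to earlier work.
\item[--] In Section~\ref{sec:seq}, we study sequential sampling. We show that a small random set of variables acts on all the others in only a few distinct ways.
\item[--] In Section~\ref{sec:local}, we prove the structure theorem.
\item[--] In Section~\ref{sec:learn}, we derive the algorithm and extend it to erased pixels. We also show that logarithmically many images, an assumption on the prior, and knowledge of the noise level are all needed.
\end{itemize}

\section{Log-supermodular models and denoising}
\label{sec:models}

In this section, we collect the correlation inequalities that we use and state our results. We write $[D]=\{1,\dots,D\}$, $|x|=\sum_i x_i$, and $\avg{a_i}=\frac1D\sum_{i=1}^D a_i$. The operations $\wedge$ and $\vee$ are the component-wise minimum and maximum, and $h$ is the binary entropy in nats.

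\subsection{Log-supermodular distributions}

A distribution $p$ on $\{0,1\}^D$ is log-supermodular if $p(x\wedge y)p(x\vee y)\geqslant p(x)p(y)$ for all $x,y$. When $p$ is positive, this means that $-\log p$ is submodular, and $X\sim p$ has the following classical properties~\cite{AD,FKG,KR}.
\begin{itemize}
\item[(F1)] Its marginals, and its conditionals given some coordinates, are log-supermodular.
\item[(F2)] Non-decreasing functions of $X$ have non-negative covariance.
\item[(F3)] For non-decreasing $g$, $\E[g(X)\mid X_S=x_S]$ is non-decreasing in $x_S$. Together with (F2), this gives, for $S\subset T$,
\[0\leqslant \E\Cov(X_i,X_j\mid X_T)\leqslant\E\Cov(X_i,X_j\mid X_S).\]
\end{itemize}
The statement on marginals holds without positivity. For any $g:\{0,1\}^A\to[0,1]$, the function $\sum_{j\in A}x_j-g(x_A)$ is non-decreasing. Every binary vector satisfying (F2) therefore obeys Newman's inequality~\cite{Newman}:
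\begin{equation}\label{eq:newman}
\Cov\big(X_i,g(X_A)\big)\leqslant\sum_{j\in A}\Cov(X_i,X_j).
\end{equation}

\subsection{Main results}

Let $\theta_i(x)=\Pb(X_i=1\mid X_{-i}=x_{-i})$ be the best prediction of one variable from all the others.

\begin{theorem}\label{thm:structure}
For every $\varepsilon>0$ there is $k=k(\varepsilon)$ such that, for every $D$ and every log-supermodular distribution on $\{0,1\}^D$, there are sets $S_i\subset[D]\setminus\{i\}$ of size at most $k$ with
\[
\frac1D\sum_{i=1}^D\E\big(\theta_i(X)-\E[X_i\mid X_{S_i}]\big)^2\leqslant\varepsilon .
\]
\end{theorem}

The average over $i$ is necessary. The center of a star with many weakly coupled leaves is almost determined by all the leaves and almost independent of any $k$ of them.

We use the observation model of~\cite{SB}: $Z$ is obtained by flipping each coordinate of $X\sim p$ independently with probability $\pi\in(0,1/2)$. The risk of a denoiser $\hat x$ is $\avg{\Pb(\hat x_i(Z)\neq X_i)}$. The Bayes risk is the minimum over all denoisers, which may depend on $p$ and use unlimited time.

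\begin{theorem}\label{thm:learn}
For all $\pi\in(0,1/2)$ and $\varepsilon>0$ there are a constant $C$ and an algorithm with the following property. Let $p$ be any log-supermodular distribution on $\{0,1\}^D$, and let $0<\delta\leqslant1/2$. From $N=\lceil C\log(D/\delta)\rceil$ independent copies of $Z$, the algorithm computes a denoiser in time $O_{\pi,\varepsilon}(D^2N)$. With probability at least $1-\delta$, its risk exceeds the Bayes risk by at most $\varepsilon$. The denoiser runs in time $O_{\pi,\varepsilon}(D)$.
\end{theorem}

Call a distribution \emph{$\pi$-soft} if it is positive and $\theta_i(x)\in[\pi,1-\pi]$ for all $i,x$. Since $\pi<1/2$, the joint law of $(X,Z)$ is log-supermodular. The law of $Z$ is therefore log-supermodular, and it is $\pi$-soft.

\subsection{Related work}

The reduction from denoising to predicting a noisy pixel from the other noisy pixels is due to Weissman et al.~\cite{DUDE}; see also~\cite{N2S}. Their denoiser attains the Bayes risk for stationary sources, where the geometry supplies the contexts. Polynomial-time algorithms for Ising models on unknown graphs~\cite{Bresler,KM}, including those that tolerate flips~\cite{GKK}, have a cost at least exponential in the total interaction at a vertex. For ferromagnets with hidden variables, the guarantees of~\cite{BKM,Goel} require the observed variables to have small Markov blankets. Our algorithm is essentially the greedy rule of those works. Theorem~\ref{thm:structure} shows that small approximate blankets exist at almost all vertices, with no further assumption.

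The closest structural statement that we know is due to Smirnov~\cite{Smirnov}, who bounds the sum of the expected fully conditioned covariances by $D/2$. Such a bound does not control information that is stored redundantly in many weakly correlated variables, and this is the main difficulty below.

Our proof borrows several ideas. The cost in Section~\ref{sec:policy} is, up to sign and normalization, the sequential variational objective of Liu and Yin~\cite{LY}, which is related to~\cite{HJ,GRST}. Section~\ref{sec:infl} follows Graham and Grimmett~\cite{GG}. The first step of Proposition~\ref{prop:cover} adapts Razborov's argument on submodular complexity measures~\cite{Razborov}. Conditioning on a small random set is standard~\cite{Montanari}, and so is bounding conditional probabilities by monotonicity; see, e.g.,~\cite{RvH}.

\section{Sequential sampling}
\label{sec:seq}

In this section, $p$ is positive and log-supermodular. We relabel the sites by a uniformly random permutation $\varrho$. \emph{Every conditional expectation, variance and entropy is also conditional on $\varrho$}, whereas a plain $\E$ or $\Pb$ averages over $\varrho$ too. Estimating $|X|$ from the mean of the first $n$ coordinates gives
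\begin{equation}\label{eq:rows}
\sum_{i,j}\E\Cov(X_i,X_j\mid X_{\leqslant n})=\E\Var(|X|\mid X_{\leqslant n})\leqslant\frac{D^2}{n+1}.
\end{equation}
A \emph{pinning} $y$ assigns values to some sites. We write $\mu_i(y)$ for the conditional probability of $X_i=1$ given these values.

\subsection{Policies and their cost}
\label{sec:policy}

Given independent uniform variables $U_1,\dots,U_D$ on $[0,1]$, the recursion $X_j=\ind\{U_j\leqslant\mu_j(X_{<j})\}$ samples from $p$. By (F3), $X$ is a non-increasing function of the $U_j$. For a fixed $n$, we write $V=(U_1,\dots,U_n)$, $U=(U_{n+1},\dots,U_D)$ and $X=\Phi(V,U)$.

Let $\mathcal F_n$ be a $\sigma$-field that contains $\varrho$ and is independent of $U$. Let $\mathcal F_j=\sigma(\mathcal F_n,U_{n+1},\dots,U_j)$. A \emph{policy} is a random $Y\in\{0,1\}^D$ such that $Y_{\leqslant n}$ is $\mathcal F_n$-measurable and, for $j>n$, $Y_j=\ind\{U_j\leqslant t_j\}$ with an $\mathcal F_{j-1}$-measurable threshold $t_j\in[0,1]$. Its cost is
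\[
c(Y)=\E\Big[-\log p(Y)-\sum_{j>n}h(t_j)\Big].
\]

\begin{proposition}\label{prop:cost}
Let $Y$ and $Y'$ be policies.
\begin{itemize}
\item[(a)] $Y\wedge Y'$ and $Y\vee Y'$ are policies, and $c(Y\wedge Y')+c(Y\vee Y')\leqslant c(Y)+c(Y')$.
\item[(b)] If $\sigma(\varrho,Y_{<j})\subset\mathcal G_j\subset\mathcal F_{j-1}$, then
\[c(Y)\geqslant\E\KL\big(\mathrm{law}(Y\mid\varrho)\,\|\,p\big)+2\sum_{j>n}\E\Var(t_j\mid\mathcal G_j).\]
\item[(c)] If $V$ is $\mathcal F_n$-measurable, then $c(\Phi(V,U))\leqslant n$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The new thresholds are $t_j\wedge t_j'$ and $t_j\vee t_j'$. The entropy terms are unchanged, and $-\log p$ is submodular.

(b) We have $\E[-\log p(Y)]=\E\KL+H(Y\mid\varrho)$, and $H(Y\mid\varrho)\geqslant\sum_{j>n}\E\, h(\E[t_j\mid\mathcal G_j])$ by the chain rule. The claim follows from $h''\leqslant-4$.

(c) The cost equals $H(X_{\leqslant n}\mid\varrho)\leqslant n\log2$.
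\end{proof}

\subsection{Sites with bounded total covariance}
\label{sec:infl}

We use Friedgut's theorem~\cite{Friedgut} in the following form~\cite[Chapter 9]{OD}. For all $B,\zeta>0$ there is $\tau>0$ such that a Boolean function of independent fair bits with total influence at most $B$ agrees, outside a set of probability $\zeta$, with a function of the bits whose influence is at least $\tau$. The statement is dimension-free and holds for countably many bits.

\begin{proposition}\label{prop:infl}
For all $\pi,B,\zeta>0$ there is $k$ such that the following holds in any fixed order. If $p$ is $\pi$-soft and $\Cov(X_i,|X|)\leqslant B$, then:
\begin{itemize}
\item[(a)] $X_i$ agrees with probability at least $1-\zeta$ with a function of at most $k$ of the $U_j$;
\item[(b)] some $S\not\ni i$ of size at most $k$ satisfies $\E(\theta_i-\E[X_i\mid X_S])^2\leqslant2\zeta$.
\end{itemize}
\end{proposition}

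\begin{proof}
Let $I_j$ be the probability that $X_i$ can be changed by changing $U_j$ alone. By monotonicity and (F3), for $j\leqslant i$,
\[
I_j=\E\big[\mu_i(X_{<j},1)-\mu_i(X_{<j},0)\big]=\E\frac{\Cov(X_i,X_j\mid X_{<j})}{\Var(X_j\mid X_{<j})}\leqslant\frac2\pi\Cov(X_i,X_j).
\]
Since $X_i$ is monotone in $U_j$, the $d$-th binary digit of $U_j$ has influence at most $2^{1-d}I_j$, as in~\cite{BKKKL}. The total influence of all digits is at most $4B/\pi$, and Friedgut's theorem gives (a).

For (b), put $i$ last. If $\Cov(X_i,X_j)<\pi\tau/2$ for all $j\neq i$, then $X_i$ is $\zeta$-close to a function of $U_i$ alone, which forces $\Var\theta_i\leqslant\zeta$. We apply this observation to conditional distributions, with $2B/\zeta$ in place of $B$ and the corresponding $\tau$.

Start from $S=\emptyset$, and suppose that $\E\Var(\theta_i\mid X_S)>2\zeta$. By (F3) and Markov's inequality, with probability at least $\zeta/2$ we have both $\Var(\theta_i\mid X_S)>\zeta$ and $\Cov(X_i,|X|\mid X_S)\leqslant2B/\zeta$. For each such value of $X_S$, some $j\neq i$ has conditional covariance at least $\pi\tau/2$ with $X_i$. Adding these at most $2^{|S|}$ sites to $S$ increases $\Var\E[X_i\mid X_S]$ by at least $\zeta\pi^2\tau^2/2$. This can happen only a bounded number of times.
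\end{proof}

\subsection{The first variables act in few distinct ways}

For fixed $\varrho$ and $U$, each $X_j$ is a Boolean function of $V$. We compare these functions with the pseudo-metric $d_n(i,j)=\Pb(X_i\neq X_j\mid U)$.

\begin{proposition}\label{prop:cover}
Let $D\geqslant2$, $s\in(0,1)$ and $n=\lfloor sD\rfloor$. The largest set of sites with pairwise $d_n$-distances at least $s^{1/20}$ has expected size $O(s^{1/20}D+\log D)$, with an absolute constant.
\end{proposition}

\begin{proof}
We may assume that $s$ is below a small absolute constant.

\emph{Step 1: a site is predicted by the sites that have the same pattern.} Let $V^1,\dots,V^K$ be independent copies of $V$, and $X^a=\Phi(V^a,U)$. Define the pattern $z_j=(X^1_j,\dots,X^K_j)$ and the set $A_j=\{l<j:z_l=z_j\}$. We claim that
\begin{equation}\label{eq:slice}
\sum_{j>n}\E\Var\big(X_j\mid U,V^1,\dots,V^K,X_{A_j}\big)\leqslant\tfrac12(K+1)\sqrt{nD}.
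\end{equation}
Take a further independent copy $V^z$ for each $z\in\{0,1\}^K$, and let $X^z=\Phi(V^z,U)$. For $w=0,\dots,K$, define
\[
Y^w_j=1\ \text{ if }|z_j|>w,\qquad Y^w_j=X^{z_j}_j\ \text{ if }|z_j|=w,\qquad Y^w_j=0\ \text{ if }|z_j|<w.
\]
We show by induction on $K$ that these are policies with $\sum_wc(Y^w)\leqslant(K+1)n$. The case $K=0$ is Proposition~\ref{prop:cost}(c). For $K-1$, the policies form a chain $Y^0\geqslant\dots\geqslant Y^{K-1}$. Insert $X^K$ into the chain by successive $(\wedge,\vee)$ operations. The total cost is then at most $(K+1)n$, and the $w$-th element of the new chain is $Y^w\vee(X^K\wedge Y^{w-1})$, where $Y^{-1}=1$ and $Y^K=0$. This element equals $Y^w$ where $X^K=0$, and $Y^{w-1}$ where $X^K=1$. Since $Y^w$ and $Y^{w-1}$ use disjoint copies of $V$, it is the $w$-th policy of the construction for $K$, up to renaming these copies. It thus has the same cost, which completes the induction.

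Fix $j>n$. The thresholds of $X^1_j,\dots,X^K_j$ cut $[0,1]$ into $K+1$ intervals $I_w$. When $U_j\in I_w$, the pattern $z_j$ is a fixed $z$ with $|z|=w$. The threshold $t$ of $Y^w_j$ is the threshold of $X^z_j$ projected onto $I_w$. Let $\mathcal G$ be generated by $\varrho$, $V^1,\dots,V^K$, $U_{n+1},\dots,U_{j-1}$ and $Y^w_{<j}$. If $t'$ is a conditionally independent copy of $t$, then
\[
\int_{I_w}\Var(\ind\{u\leqslant t\}\mid\mathcal G)\,du=\tfrac12\E\big[|t-t'|\mid\mathcal G\big]\leqslant\sqrt{\Var(t\mid\mathcal G)/2}.
\]
By independence of the copies, all that $\mathcal G$ reveals about $V^z$ is the value of $X^z$ on the earlier sites with pattern $z$. Hence the expectations of the integrals, summed over $w$ and $j$, give the left side of~\eqref{eq:slice}. By Proposition~\ref{prop:cost}(b), $\sum_{w,j}\E\Var(t\mid\mathcal G)\leqslant(K+1)n/2$. The Cauchy--Schwarz inequality gives~\eqref{eq:slice}.

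\emph{Step 2: isolated sites ignore most of $V$.} Let $\gamma=s^{1/10}$ and $K=\lceil s^{-1/5}\rceil$. Call $j$ \emph{new at scale $s$} if $d_n(j,l)\geqslant\gamma$ for all $l<j$. Split $V=(V',V'')$, where $V'$ has length $n'=\lfloor s^2D\rfloor$. Let
\[
b_j=2\,\E\big[\Var(X_j\mid U,V')\mid U\big]
\]
be the conditional probability that resampling $V''$ changes $X_j$.

Given $(U,V')$, the vector $X$ is monotone in independent variables, so it satisfies (F2) by Harris' inequality~\cite{Harris}. Apply~\eqref{eq:newman} to the conditional mean of $X_j$ given $X_{A_j}$. It shows that observing $X_{A_j}$ reduces the variance of $X_j$, on average, by at most $\sum_{l\in A_j}\Cov(X_j,X_l\mid U,V')$. If $j$ is new, then $\Pb(l\in A_j\mid U,V)\leqslant e^{-\gamma K}$. Moreover, by~\eqref{eq:rows},
\[
\sum_{j,l}\E\Cov(X_j,X_l\mid U,V')\leqslant\E\Var(|X|\mid X_{\leqslant n'})\leqslant D/s^2 .
\]
Together with~\eqref{eq:slice}, this yields
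\begin{equation}\label{eq:new}
\E\sum_{j\text{ new}}b_j\leqslant n+(K+1)\sqrt{nD}+2e^{-\gamma K}D/s^2=O(s^{3/10}D).
\end{equation}

\emph{Step 3: recursion on the scale.} Let $\nu(s)$ be the expected number of new sites. From any site, we can repeatedly move to an earlier site at distance less than $\gamma$, until we reach a new site or have visited $M$ sites. Paths that start at distance at least $2M\gamma$ are disjoint. Thus, for each integer $M\geqslant1$,
\begin{equation}\label{eq:pack}
\E[\text{largest size of a $2M\gamma$-separated set}]\leqslant\nu(s)+D/M.
\end{equation}

By~\eqref{eq:new}, in expectation only $O(s^{1/5}D)$ new sites have $b_j>\gamma/8$. Consider a new site with $b_j\leqslant\gamma/8$. With probability at least $1/2$ over $V''$, the conditional probability given $(U,V'')$ that resampling $V''$ changes $X_j$ is at most $\gamma/4$. By the triangle inequality, the new sites with this property are $(\gamma/2)$-separated for $d_{n'}$. Applying~\eqref{eq:pack} at scale $s^2$ with $M=\lfloor1/(4\gamma)\rfloor$, we obtain
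\[
\nu(s)\leqslant2\nu(s^2)+O(s^{1/10}D).
\]
When $sD<1$, the vector $X$ is determined by $U$, so $\nu(s)\leqslant2$. This case is reached after $\ell$ squarings, with $2^\ell=O(\log D)$. Therefore $\nu(s)=O(s^{1/10}D+\log D)$. We conclude by~\eqref{eq:pack} with $M=\lfloor s^{-1/20}/2\rfloor$.
\end{proof}

\subsection{Robustness of the conditional mean}

Let $y\in\{0,1\}^m$, and let $b$ be a pinning of a superset of $[m]$. We write $\dist(y,b)$ for the number of values that $b$ changes plus the number of sites that it adds.

\begin{proposition}\label{prop:calib}
For all $\pi,\beta>0$ there is $\lambda>0$ such that the following holds for $\pi$-soft $p$ and $m\geqslant1/\lambda$. Let $y$ be the first $m$ coordinates of a policy of cost at most $\lambda m$. Let $b$ be any random pinning with $\E\dist(y,b)\leqslant\lambda m$. Then
\[\E\big|\avg{\mu_i(b)}-|y|/m\big|\leqslant\beta.\]
\end{proposition}

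\begin{proof}
Let $t=\lambda^{1/8}$, and let $\mathcal B$ be the event $\big||X|/D-|X_{\leqslant m}|/m\big|>t$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, $\Pb(\mathcal B)\leqslant2e^{-2t^2m}$. Call $(\varrho,y)$ bad if $\Pb(\mathcal B\mid X_{\leqslant m}=y)>e^{-t^2m}$. Under $p$, this has probability at most $2e^{-t^2m}$.

Any two laws satisfy $Q(A)\leqslant(\KL(Q\|P)+\log2)/\log(1/P(A))$. By Proposition~\ref{prop:cost}(b), the policy is therefore bad with probability $O(\lambda^{3/4})$. Also, $d=\dist(y,b)$ exceeds $\sqrt\lambda\,m$ with probability at most $\sqrt\lambda$.

Suppose that neither event occurs. By softness, the law of $X_{>m}$ given $b$ has density at most $\pi^{-2d}$ with respect to its law given $y$. Hence
\[
\big|\avg{\mu_i(b)}-|y|/m\big|\leqslant t+d/D+\pi^{-2\sqrt\lambda m}e^{-t^2m},
\]
which tends to $0$ with $\lambda$, uniformly in $m\geqslant1/\lambda$.
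\end{proof}

\section{Prediction from a bounded number of variables}
\label{sec:local}

In this section, we prove Theorem~\ref{thm:structure}. We summarize the effect of $V$ on a site by one number, its level. We show that the level can be estimated from a few coordinates, and that a few more then suffice to estimate $\theta_i$.

Until the last step, $p$ is $\pi$-soft for a fixed $\pi$. We take a small $\kappa>0$, and assume that $D$ is large in terms of $\kappa$ and $\pi$; for smaller $D$ we can take $S_i=[D]\setminus\{i\}$. The notation $o(1)$ stands for a quantity that tends to $0$ with $\kappa$, uniformly in such $D$ and $p$. \emph{Bounded} means bounded by a function of $\kappa$ and $\pi$.

Randomness that is independent of $(V,U)$, including $\varrho$, is called \emph{auxiliary}. A random variable attached to the site $i$ is \emph{local} if it is a function of auxiliary randomness and of $X_S$, where $S\not\ni i$ has bounded size and is chosen using auxiliary randomness only. These functions may depend on $p$.

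\subsection{Levels}

Let $s_0=\kappa$ and $s_{t+1}=s_t^{100}$. The conditional mean of a given site is a $[0,1]$-valued martingale in the number of revealed sites. So there is $s=s_t$ with $t\leqslant\kappa^{-2}$ such that $n=\lfloor s^{100}D\rfloor$ and $m=\lfloor sD\rfloor$ satisfy
\begin{equation}\label{eq:flat}
\avg{\E(\mu_i(X_{\leqslant m})-v_i)^2}\leqslant\kappa^2,\qquad\text{where } v_i=\mu_i(X_{\leqslant n}).
\end{equation}
Note that $1/s$ is bounded. We call $v_i$ the \emph{level} of $i$. It is a function of $\varrho$ and $V$.

Write $y=X_{\leqslant m}$. Define $\hat y\in\{0,1\}^m$ by $\hat y_j=y_j$ for $j\leqslant n$, and $\hat y_j=\ind\{U_j\leqslant v_j\}$ for $j>n$. The site in position $j$ is uniform among those not yet revealed, so~\eqref{eq:flat} gives
\begin{equation}\label{eq:hat}
\E\dist(y,\hat y)=\sum_{n<j\leqslant m}\E|\mu_j(X_{<j})-v_j|\leqslant2\kappa m.
\end{equation}
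Let $V^*$ be an independent copy of $V$. Define $X^*=\Phi(V^*,U)$, $y^*$, $\hat y^*$ and $v^*$ in the same way, \emph{with the same} $U$.

\begin{proposition}\label{prop:levels}
Let $b^+\geqslant y\vee y^*$ and $b^-\leqslant y\wedge y^*$ be random pinnings, where $b^+$ may pin further sites to $1$ and $b^-$ may pin further sites to $0$. If $\E\dist(y\vee y^*,b^+)$ and $\E\dist(y\wedge y^*,b^-)$ are $o(m)$, then
\begin{equation}\label{eq:sandwich}
\avg{\E|\mu_i(b^+)-v_i\vee v_i^*|}+\avg{\E|\mu_i(b^-)-v_i\wedge v_i^*|}=o(1).
\end{equation}
Moreover, there are $e_i\geqslant0$ with $\avg{\E e_i}=o(1)$ such that
\begin{equation}\label{eq:nested}
\Pb(X_i>X_i^*\mid V,V^*)\leqslant(v_i-v_i^*)_++e_i .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cost}, the policy $X\vee X^*$ has cost at most $2n=o(m)$. Up to terms $o(1)$, we have
\begin{align*}
\E\avg{\mu_i(b^+)}&=\E|y\vee y^*|/m&&\text{by Proposition~\ref{prop:calib},}\\
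&=\E|\hat y\vee\hat y^*|/m&&\text{by~\eqref{eq:hat},}\\
&=\E\avg{v_i\vee v_i^*}&&\text{since positions after $n$ are exchangeable,}\\
&=\E\avg{\mu_i(y)\vee\mu_i(y^*)}&&\text{by~\eqref{eq:flat}.}
\end{align*}
By (F3), $\mu_i(b^+)\geqslant\mu_i(y)\vee\mu_i(y^*)$ for every $i$. The mean absolute difference is therefore $o(1)$, and~\eqref{eq:flat} gives the first half of~\eqref{eq:sandwich}. The second half is symmetric.

Finally, continue the sequential sampler from $y\vee y^*$ with the same $U$. The result dominates both $X$ and $X^*$. The left side of~\eqref{eq:nested} is thus at most $\E[\mu_i(y\vee y^*)-\mu_i(y^*)\mid V,V^*]$, and we apply~\eqref{eq:flat} and~\eqref{eq:sandwich}.
\end{proof}

\subsection{Estimating the levels}

\begin{proposition}\label{prop:decode}
There are local $\hat v_i\in[0,1]$ with $\avg{\E|\hat v_i-v_i|}=o(1)$.
\end{proposition}

\begin{proof}
Let $U^\circ$ be an auxiliary copy of $U$, and $\xi=\Phi(V,U^\circ)$. Then $v_i=\E[\xi_i\mid V]$. It suffices to predict $\xi_i$ locally with average error $o(1)$, since we can then average the predictions over $\lceil1/\kappa\rceil$ copies of $U^\circ$.

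Apply Proposition~\ref{prop:cover} at scale $s^{100}$, with $U^\circ$ in place of $U$. A maximal separated set yields a partition of the sites into classes, in which each site is within distance $s^5$ of the center of its class. The expected number of classes is $O(s^5D)$. Hence classes of size less than $s^{-3}$ contain $o(D)$ sites in expectation.

Let $i$ be a uniform site, $\mathcal C$ its class, $\xi_{\mathcal C}$ the value of $\xi$ at the center, and $\bar v$ the mean of $v_j$ over $\mathcal C$. Let $T$ be the mean of $X$ over $\lceil1/s\rceil$ independent uniform sites of $\mathcal C\setminus\{i\}$, with $T=0$ for small classes. Then $T$ is local, and we claim that
\begin{equation}\label{eq:T}
\E|T-\bar v|=o(1).
\end{equation}
The subsampling error is $O(\sqrt s)$, and $\mu_j(y)$ is close to $v_j$ by~\eqref{eq:flat}. It remains to control the class means of $X-\mu(y)$. Covariances are non-negative, so~\eqref{eq:rows} gives
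\[
\frac1D\,\E\sum_{|\mathcal C|\geqslant s^{-3}}|\mathcal C|\Var\Big(\frac1{|\mathcal C|}\sum_{j\in\mathcal C}X_j\Bigm|y,U^\circ\Big)\leqslant\frac{s^3}{D}\,\E\Var(|X|\mid y)\leqslant s^2,
\]
which proves~\eqref{eq:T}.

Now take an independent copy of $(V,U)$, keep the auxiliary randomness, and mark the resulting variables with a prime. Let $\mathcal E=\{\xi_{\mathcal C}=1,\xi'_{\mathcal C}=0\}$. For $\delta\geqslant0$, let $q_\delta$ be the fraction of $j\in\mathcal C$ with $v_j-v_j'\leqslant\delta$. A uniform element of $\mathcal C$ is a uniform site. By~\eqref{eq:nested} and the choice of classes,
\[\E[q_\delta\ind_{\mathcal E}]\leqslant\delta+\beta\qquad\text{for all }\delta\geqslant0,\]
where $\beta=o(1)$ is also chosen to bound~\eqref{eq:T}. In addition, $\bar v-\bar v'\geqslant\delta(1-q_\delta)-q_0$.

Take $\delta=\sqrt\beta$. By Markov's inequality, on $\mathcal E$ and outside an event of probability $O(\sqrt\beta)$, we have $q_\delta\leqslant1/2$, $q_0\leqslant\delta/4$, $|T-\bar v|<\delta/8$ and $|T'-\bar v'|<\delta/8$. These imply $T>T'$. Thus $\Pb(\mathcal E,\,T\leqslant T')=o(1)$.

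Condition on $i$ and on the auxiliary randomness, and call this probability $a$. Let $t$ be the smallest value with $\Pb(\xi_{\mathcal C}=1,T\leqslant t)>\sqrt a$, or $t=\infty$ if there is none. Then $\Pb(\xi_{\mathcal C}=1,T<t)\leqslant\sqrt a$. Independence of the two copies gives $\Pb(\xi_{\mathcal C}=0,T\geqslant t)\leqslant\sqrt a$. So $\ind\{T\geqslant t\}$ predicts $\xi_{\mathcal C}$, and hence $\xi_i$, with average error $o(1)$.
\end{proof}

\subsection{Dependence on the sampling variables}

The next statement does not involve $\kappa$. This matters, because we will apply it with accuracies far smaller than $\kappa$.

\begin{proposition}\label{prop:noise}
For all $\pi,\zeta,\sigma>0$ there is $k$ such that the following holds for all large $D$ and all $\pi$-soft log-supermodular $p$. There are sets $J_j$ of size at most $k$, depending only on $\varrho$, and functions $\psi_j$ of $\varrho$, $(U_l)_{l\leqslant\sigma D}$ and $(U_l)_{l\in J_j}$, such that $\avg{\Pb(X_j\neq\psi_j)}\leqslant\zeta$.
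\end{proposition}

\begin{proof}
Use the construction above with its own parameter $\kappa\leqslant\sigma$. Take $r$ independent copies $V^a$ of $V$, with samples $X^a=\Phi(V^a,U)$ and levels $v^a$. Let $a(j)$ minimize $|v_j-v_j^a|$. Among $r+1$ points of $[0,1]$, the nearest-neighbor distances sum to at most $2$. By exchangeability, $\E|v_j-v_j^{a(j)}|\leqslant2/r$. By~\eqref{eq:nested},
\[\avg{\Pb(X_j\neq X_j^{a(j)})}\leqslant2/r+r\cdot o(1).\]
We choose $r$, and then $\kappa$, so that this is at most $\zeta/2$.

Given $V^a$, the vector $X^a$ is the sequential sample of $p(\cdot\mid X^a_{\leqslant n})$. By~\eqref{eq:rows}, the quantity $\Cov(X_j,|X|)$ under this law has mean at most $s^{-100}$ over $j$, $\varrho$ and $V^a$. Markov's inequality and Proposition~\ref{prop:infl}(a) approximate $X^a_j$ by a function of boundedly many $U_l$, with average error at most $\zeta/(2r)$. Let $J_j$ collect these variables over all $a$, and let $\psi_j$ be the approximation with index $a(j)$. Finally, fix the best values of $V^1,\dots,V^r$.
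\end{proof}

\subsection{A local predictor for a given level}

The variables $U_l$ are not observed, and recovering them requires the conditional probabilities that we are trying to approximate. We avoid this circularity by inserting a few observed values into a simulated pinning, and bounding the result by monotonicity.

\begin{proposition}\label{prop:predict}
With $V^*$ among the auxiliary variables, there are local $g_i\in[0,1]$, and $e_i\geqslant0$ with $\avg{\E e_i}=o(1)$, such that
\[
\E\big[(\theta_i(X)-g_i)^2\mid V,V^*\big]\leqslant4|v_i-v_i^*|+e_i .
\]
\end{proposition}

\begin{proof}
We may discard $o(D)$ sites by setting $e_i=1$, so we only treat $i>m$. For $T\not\ni i$, let $G_{i,T}(x)=\mu_i(x_{[m]\cup T})$.

\emph{Step 1: the observed sites.} Apply Proposition~\ref{prop:infl}(b) to $p(\cdot\mid X^*_{\leqslant n})$, with $B=s^{-100}/\kappa$ and $\zeta=\kappa$. By~\eqref{eq:rows}, its hypothesis fails for an expected fraction at most $\kappa$ of the sites. We obtain bounded sets $S_i\subset(m,D]\setminus\{i\}$, depending on $\varrho$ and $V^*$, with
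\begin{equation}\label{eq:core}
\avg{\ind_{i>m}\,\E|\theta_i(X^*)-G_{i,S_i}(X^*)|}=o(1).
\end{equation}

Cut $(n,m]$ into a bounded number $L$ of consecutive blocks $B_1,\dots,B_L$, each of length at most $\kappa n$. Set $T_i^{L+1}=S_i\cup\{i\}$. For $\ell=L,\dots,1$, let $k_\ell$ bound the sizes of the sets $T_i^{\ell+1}$, and let $M_\ell=2k_\ell L/(\kappa s)$. Let $P_\ell$ be the set of sites that belong to more than $M_\ell$ of the sets $T_i^{\ell+1}$, so that $|P_\ell|\leqslant\kappa m/L$. Apply Proposition~\ref{prop:noise} with $\sigma=s^{100}$ and $\zeta=\kappa/(LM_\ell)$, call the resulting sets $J_j^\ell$, and put
\[
T_i^\ell=T_i^{\ell+1}\cup\bigcup_{j\in T_i^{\ell+1}}J_j^\ell .
\]
Finally, let $P=\bigcup_\ell P_\ell$ and $K_i=\bigcup_\ell(T_i^\ell\cap B_\ell)$. The sets $K_i$ have bounded size and $|P|\leqslant\kappa m$. All these sets depend only on $\varrho$ and $V^*$. We discard the sites $i\in P$.

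\emph{Step 2: the predictor.} Let $\tilde U$ be an auxiliary copy of $U$. Define $\tilde x$ on $[m]\cup S_i$ by
\[
\tilde x_j=\begin{cases}X_j^*&\text{if }j\leqslant n,\\ X_j&\text{if }j\in K_i\cup S_i,\\ \ind\{\tilde U_j\leqslant v_j^*\}&\text{if }j\in(n,m]\setminus K_i,\end{cases}
\]
and set $g_i=G_{i,S_i}(\tilde x)$. This is local.

\emph{Step 3: bounds that do not depend on $i$.} For $j\in B_\ell$, let $t_j^+$ be the value of $\mu_j(X_{<j})$ after replacing all coordinates of $X_{<j}$ in $B_\ell$ by $1$. Define $t_j^-$ in the same way with $0$. Let $y_j^\pm=\ind\{U_j\leqslant t_j^\pm\}$, and let $y_j^\pm=y_j$ for $j\leqslant n$. Then $y^-\leqslant y\leqslant y^+$. The key property is that \emph{$y_j^\pm$ depends on $U$ only through $U_j$ and the earlier blocks}.

We have changed at most $\kappa n$ of $j-1\geqslant n$ coordinates of an exact sample, which is a policy of cost zero. Since the site in position $j$ is uniform among the remaining ones, Proposition~\ref{prop:calib} gives $\E(t_j^+-t_j^-)=o(1)$. Hence $\E\dist(y^-,y^+)=o(m)$.

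Let $b^+$ be $y^+\vee y^*\vee\hat y^*$ with all sites of $P$ pinned to $1$. Let $b^-$ be $y^-\wedge y^*\wedge\hat y^*$ with all sites of $P$ pinned to $0$. By~\eqref{eq:hat} and~\eqref{eq:sandwich}, the gap $\Delta_i=\mu_i(b^+)-\mu_i(b^-)$ satisfies
\begin{equation}\label{eq:gap}
\avg{\E\big|\Delta_i-|v_i-v_i^*|\big|}=o(1).
\end{equation}

\emph{Step 4: the coupling.} Fix $i$. Obtain $U'$ from $U$ by substituting $\tilde U_j$ for $j\in(n,m]\setminus K_i$. Given $(\varrho,V,V^*)$, it has the same law as $U$. Let $X'=\Phi(V,U')$. From now on, $y^\pm$, $b^\pm$, $\Delta_i$, $X^*$ and $\hat y^*$ are computed from $U'$. This changes none of the expectations in~\eqref{eq:core} and~\eqref{eq:gap}.

Let $U^\ell$ equal $U'$ on $B_1\cup\dots\cup B_\ell$ and $U$ elsewhere, so that $U^0=U$ and $U^L=U'$. Let $\mathcal A_i$ be the event that
\[\Phi(V,U^\ell)_j=X_j\qquad\text{for all }1\leqslant\ell\leqslant L\text{ and all }j\in T_i^{\ell+1}\setminus P.\]
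For such $j$, the vectors $U^\ell$ and $U$ agree on $J_j^\ell$, because $J_j^\ell\subset T_i^{\ell'}$ for all $\ell'\leqslant\ell$. They therefore give the same value to the corresponding function $\psi_j$. Each $j\notin P$ belongs to at most $M_\ell$ of the sets $T_i^{\ell+1}$, so
\begin{equation}\label{eq:fail}
\avg{\ind_{i>m}\,\Pb(\mathcal A_i^c)}\leqslant\sum_{\ell=1}^L2M_\ell\frac{\kappa}{LM_\ell}=2\kappa .
\end{equation}

On $\mathcal A_i$ we have $X_i=X_i'$, and $\tilde x_j=X_j'$ for $j\in S_i\setminus P$. For $j\in(K_i\cap B_\ell)\setminus P$, we have $\tilde x_j=\Phi(V,U^{\ell-1})_j$. Since $U^{\ell-1}$ agrees with $U'$ at $j$ and on the earlier blocks, the key property gives $y_j^-\leqslant\tilde x_j\leqslant y_j^+$. On $[m]\setminus K_i$, we have $\tilde x=\hat y^*$.

\emph{Step 5: the comparison.} Sample $X^\pm$ sequentially from $p(\cdot\mid b^\pm)$, using $U'_{m+1},\dots,U'_D$. By (F3), both $X'$ and $X^*$ lie between $X^-$ and $X^+$. By Step 4, so does $\tilde x$ on the event $\mathcal A_i$.

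For every $T\not\ni i$ and every $x$ between $X^-$ and $X^+$, (F3) gives
\[G_{i,T\cup P}(X^-)\leqslant G_{i,T}(x)\leqslant G_{i,T\cup P}(X^+).\]
Given $V$, $V^*$ and $U'_{n+1},\dots,U'_m$, the two bounds have means $\mu_i(b^-)$ and $\mu_i(b^+)$, which differ by $\Delta_i$. We use $T=[D]\setminus\{i\}$ to compare $\theta_i(X')$ with $\theta_i(X^*)$, and $T=S_i$ to compare $G_{i,S_i}(X^*)$ with $g_i$. Conditionally on $(V,V^*)$, we get
\[
\E\big[|\theta_i(X')-g_i|\ind_{\mathcal A_i}\big]\leqslant2\,\E\Delta_i+\E|\theta_i(X^*)-G_{i,S_i}(X^*)|.
\]
Under the same conditioning, $X$ and $X'$ have the same law, and $g_i$ does not use $X_i$. Therefore
\begin{align*}
\E(\theta_i(X)-g_i)^2&=\E(X_i-g_i)^2-\E(X_i'-\theta_i(X'))^2\\
&\leqslant\Pb(\mathcal A_i^c)+4\,\E\Delta_i+2\,\E|\theta_i(X^*)-G_{i,S_i}(X^*)|.
\end{align*}
We conclude with~\eqref{eq:core}, \eqref{eq:gap} and~\eqref{eq:fail}.
\end{proof}

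\subsection{Proof of Theorem~\ref{thm:structure}}

\paragraph{Soft distributions.} Take $r$ auxiliary copies $V^a$ of $V$, with levels $v^a$ and predictors $g_i^a$ from Proposition~\ref{prop:predict}. Cut $[0,1]$ into cells by a randomly shifted grid of mesh $\delta$. Predict with $g_i^a$, where $a$ is the first index such that $v_i^a$ lies in the cell of $\hat v_i$, and predict $0$ if there is no such index. This predictor is local.

By Proposition~\ref{prop:decode}, $\hat v_i$ and $v_i$ lie in different cells with average probability $o(1)/\delta$. The cell of $v_i$ contains no $v_i^a$ with probability at most $(2+1/\delta)/r$. Outside these events, the selected index is determined by $\varrho$, $V$, the $V^a$ and the grid, and it satisfies $|v_i-v_i^a|\leqslant\delta$. The average squared error is thus at most
\[
4\delta+r\cdot o(1)+o(1)/\delta+(2+1/\delta)/r .
\]
We choose $\delta$, then $r$, then $\kappa$, to make this at most $\varepsilon$. We then fix the best value of the auxiliary randomness. The result follows because $\E[X_i\mid X_S]$ is the best approximation of $\theta_i$ by a function of $X_S$.

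\paragraph{General distributions.} The error in Theorem~\ref{thm:structure} equals $\E\Var(X_i\mid X_{S_i})-\E\Var(X_i\mid X_{-i})$. For fixed $D$ this is continuous in $p$, and $p$ is a limit of its noisy versions, so we may assume that $p$ is positive. Let $Z$ be the noisy version at a level $\pi$ to be chosen. For a position $i>(1-\delta)D$ with $\delta<1/2$,
\[
\E\Var(X_i\mid X_{<i})-\E\Var(X_i\mid X_{-i})\leqslant\sum_{j>i}\E\Cov(X_i,X_j\mid X_{\leqslant D/2})=O(\delta),
\]
by~\eqref{eq:newman}, (F3), \eqref{eq:rows} and exchangeability. Next,
\[
\sum_i\big[H(X_i\mid Z_{<i})-H(X_i\mid X_{<i})\big]\leqslant H(Z)+Dh(\pi)-H(X)\leqslant2Dh(\pi).
\]
Since $h''\leqslant-4$, each term is at least $2[\E\Var(X_i\mid Z_{<i})-\E\Var(X_i\mid X_{<i})]\geqslant0$. Choose the best position $i>(1-\delta)D$. The site in that position is uniform, so
\[
\avg{\E\Var(X_i\mid Z_{-i})-\E\Var(X_i\mid X_{-i})}=O(\delta+h(\pi)/\delta).
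\]
Finally, for $S\not\ni i$, we have $\E[Z_i\mid Z_S]=\pi+(1-2\pi)\E[X_i\mid Z_S]$. Hence
\[
\E\Var(X_i\mid X_S)\leqslant\E\Var(X_i\mid Z_S)=\E\Var(X_i\mid Z_{-i})+\frac{\E(\E[Z_i\mid Z_{-i}]-\E[Z_i\mid Z_S])^2}{(1-2\pi)^2}.
\]
We choose $\delta$, then $\pi$, in terms of $\varepsilon$, and apply the soft case to $Z$. \qed

\section{Learning from noisy images}
\label{sec:learn}

In this section, we turn Theorem~\ref{thm:structure} into an algorithm. We return to the original labels, and now write $\theta_i=\E[Z_i\mid Z_{-i}]$.

\subsection{Greedy selection and proof of Theorem~\ref{thm:learn}}

For each pixel $i$, we run the following procedure.
\begin{itemize}
\item \textbf{Input}: $N$ noisy images, the noise level $\pi$, and a threshold $\tau$.
\item \textbf{Initialization}: $S=\emptyset$.
\item \textbf{Iterations}: at most $\lceil\tau^{-2}\rceil$ times,
\begin{itemize}
\item for each $j\notin S\cup\{i\}$, compute the empirical value $\hat c_j$ of $c_j=\E\Cov(Z_i,Z_j\mid Z_S)$;
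\item if some $\hat c_j$ exceeds $2\tau$, add one such $j$ to $S$; otherwise stop.
\end{itemize}
\item \textbf{Output}: the rule that flips $z_i$ exactly when the empirical probability of $Z_i=z_i$ given $Z_S=z_S$ is less than $2\pi(1-\pi)$.
\end{itemize}

Let $\eta=((1-2\pi)\varepsilon/8)^2$. Apply Theorem~\ref{thm:structure} to $Z$ with accuracy $\eta^2$. We obtain sets $S_i^*$ of size at most $k$, and $g_i=\E[Z_i\mid Z_{S_i^*}]$ satisfies $\avg{\E|\theta_i-g_i|}\leqslant\eta$. Set $\tau=\eta/(3k)$.

The algorithm only uses marginals on at most $k'=\lceil\tau^{-2}\rceil+2$ pixels. All their entries are at least $\pi^{k'}$. By Hoeffding's inequality and a union bound, $N=\lceil C\log(D/\delta)\rceil$ images ensure, with probability at least $1-\delta$, that all the $c_j$ are estimated within $\tau$ and all the conditional probabilities within $\sqrt\eta$. We work on this event.

Each added pixel has $c_j\geqslant\tau$, so it increases $\Var\E[Z_i\mid Z_S]$ by at least $4\tau^2$. The procedure therefore stops before the iteration limit, and then $c_j\leqslant3\tau$ for all $j\neq i$. We have
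\begin{align*}
\E(\theta_i-\E[Z_i\mid Z_S])^2&=\E\Cov(Z_i,\theta_i\mid Z_S)\\
&\leqslant\E\Cov(Z_i,g_i\mid Z_S)+\E|\theta_i-g_i|\\
&\leqslant3k\tau+\E|\theta_i-g_i|&&\text{by~\eqref{eq:newman}.}
\end{align*}
The empirical conditional means $\hat\theta_i$ thus satisfy $\avg{\E|\theta_i-\hat\theta_i|}\leqslant3\sqrt\eta$.

For $z\in\{0,1\}$, a direct computation gives, as in~\cite{DUDE},
\[
\Pb(X_i=z,Z_i=z\mid Z_{-i})-\Pb(X_i\neq z,Z_i=z\mid Z_{-i})=\frac{\Pb(Z_i=z\mid Z_{-i})-2\pi(1-\pi)}{1-2\pi}.
\]
The Bayes rule follows the sign of this quantity. When our rule disagrees with it, the quantity is at most $|\theta_i-\hat\theta_i|/(1-2\pi)$ in absolute value. Summing over $z$, the excess risk is at most $6\sqrt\eta/(1-2\pi)\leqslant\varepsilon$.

Each pixel needs a bounded number of passes over the $N\times D$ data array. The output is one table of bounded size per pixel. This gives the stated running times. \qed

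\subsection{Extension to erased pixels}

Suppose that, in addition, each pixel of the training and test images is kept independently with a fixed probability $\rho>0$ and is otherwise erased. Given the set $O$ of pixels kept in a test image, run the procedure for each $i$ with candidates in $O\setminus\{i\}$. For an erased pixel, output $\ind\{\hat\theta_i>1/2\}$.

Theorem~\ref{thm:structure}, applied to $Z_O$, bounds the expected sum of the approximation errors over $i\in O$ by $\eta^2\rho D$. The event $i\in O$ is independent of $O\setminus\{i\}$, so the expected average over all $i$ is at most $\eta^2$. Each marginal is estimated from the images in which it is fully observed, which form an expected fraction at least $\rho^{k'}$. An erased pixel also has excess error at most $2\E|\theta_i-\hat\theta_i|/(1-2\pi)$, where now $\theta_i=\E[Z_i\mid Z_{O\setminus\{i\}}]$. The proof above therefore gives the Bayes risk for denoising and inpainting together, up to $\varepsilon$, from $O(\log(D/\delta))$ images and in time $O(D^2N)$ per test image.

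\subsection{What cannot be improved}

\paragraph{Number of images.} Split $D=3M$ pixels into three groups, and match the groups uniformly at random into $M$ triples. Give each triple a common fair bit. This prior is log-supermodular, and its Bayes risk is $3\pi^2-2\pi^3<\pi$.

Call \emph{column} of a pixel the list of its $N$ training values and its noisy test value. Within a group, the pairs (clean test value, column) are i.i.d., and permuting them does not change their joint law with the other groups. Even if their empirical distribution is revealed, the best rule is therefore a majority vote among pixels with the same column. This empirical distribution has expected $\ell_1$ error at most $\sqrt{2^{N+2}/M}$. Every method thus has average risk at least $\pi-\sqrt{2^{N+2}/M}$, and $\log_2D-O(1)$ images are necessary for small fixed $\varepsilon$.

\paragraph{Assumption on the prior.} Let $p$ be uniform on $2^{cD}$ independent uniform words, with $c$ below the capacity in bits of the flip channel. The average Bayes risk tends to $0$ as $D\to\infty$. Unless the index of the test word occurred in training, that word is uniform and independent of the training data. Every method thus has average risk at least $\pi-N2^{-cD}$.

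\paragraph{Noise level.} A point mass at $0$ with noise level $\pi$ produces the same data as i.i.d.\ Bernoulli$(q)$ pixels with noise level $\pi'$, whenever $\pi'+(1-2\pi')q=\pi$. For small $\pi'$, the Bayes rule outputs $0$ in the first case and $Z$ in the second, and no denoiser is close to optimal for both. So the noise level cannot be learned without further assumptions; see also~\cite{GSW}.

\section{Conclusion}

We have shown that, at almost every site, any log-supermodular distribution has an approximate Markov blanket of bounded size. As a consequence, the unsupervised denoising problem of~\cite{SB} can be solved to any fixed accuracy for the whole class, in nearly quadratic time and from logarithmically many images. The constants given by our proof are enormous, because it iterates Friedgut's theorem many times, and we make no claim about performance at practical sizes. The true growth of $k(\varepsilon)$ remains open, and so does the extension to gray-level images.

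\end{document}
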